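# Subset Sums Meet Power Demand Scheduling: The Value of Known Durations and a Lattice Barrier to Using Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid operator may delay each power demand by at most $D$, may not interrupt it, and pays a convex function of total consumption. Demands arrive in Poisson streams, with finitely many power levels and exponential durations. We study how fast the optimal average cost approaches its limit as $D$ grows.

For almost every vector of arrival rates, the excess over the limit is $e^{-\Theta(D)}$ as soon as a positive fraction of demands declare their durations. For a class of *rigid* loads we prove more. Without durations the excess is $\Theta(1/D)$. If declarations are subject to an exponential overrun of mean $\eta$, at least inverse polynomial in $D$, it is $\Theta(\eta/D)$. When all durations are known exactly, a controller of size polynomial in $D$ achieves $e^{-\Omega(\ln^2 D)}$. However, no such controller achieves $e^{-D^\sigma}$ for any $\sigma>0$, unless polynomial-size circuits approximate the shortest independent vectors problem on all lattices within a polynomial factor. Under this assumption, a single fixed system with two kinds of appliance already has a gap between optimal and efficiently computable control.

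## I. Introduction

Deferring power demands lets an operator flatten consumption, and under a convex cost a flatter profile is cheaper. The basic quantitative question is how close the operator can get to the ideal cost when consumers allow a delay $D$, and what the controller needs in order to get there.

Koutsopoulos and Tassiulas [1] posed the problem in two versions. Off-line, they related non-preemptive scheduling to bin packing. Online, they derived a lower bound from Jensen's inequality and proposed a threshold rule to approach it for long deadlines. They analyze the rule for equal power requirements, where packing plays no role. We show that with unequal requirements, packing can govern the online problem as well.

The obstacle is visible with appliances that draw 2 and 5 units of power. Suppose that consumption should stay at 10 or 11, and that five small appliances are running. To make room for a large one without leaving this range, two small ones must finish at the same instant. A controller that does not know the durations cannot arrange this. One that knows them can choose demands whose durations add up correctly, but it must then solve a random subset sum problem.

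### A. State-of-the-art

Tradeoffs between cost and delay are well understood when service rates are adjustable. Berry and Gallager [2] obtained a square-root law, and Neely [3] obtained a logarithmic law when the limiting cost is piecewise linear. Nakahira, Ferragut and Wierman [4] found the distributed rate control of least variance under deadlines. These controls are not available for an appliance that must run to completion at fixed power.

For non-preemptive jobs of different sizes, Psychas and Ghaderi [5] and Chen, Grosof and Berg [6] achieve maximum throughput by changing the job mix rarely and accepting some waste at each change. In our setting that approach gives an excess of order $1/D$. We determine how far below this order one can go.

We build on the theory of random number partitioning. Subset sums of $n$ random numbers are exponentially dense [7], whereas the differencing method of Karmarkar and Karp [8] reaches precision $e^{-\Theta(\ln^2 n)}$. Gamarnik and Kızıldağ [9] gave evidence that a gap is unavoidable, and Vafa and Vaikuntanathan [10] proved one under worst-case lattice assumptions. The latter is the closest precedent for our hardness result.

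Hardness results for stochastic scheduling, such as [11], [12], take the system as a worst-case input. Here the system is fixed, its input is random, and only the deadline grows.

### B. Our contribution

We keep the arrivals, durations and discrete power levels of [1], and replace its exponential deadlines by a common allowed delay $D$. Section II defines three conditions on the arrival rates: *regular*, *locked* and *rigid*. Almost all rates are regular, and rigid rates are both regular and locked. Proposition 1 shows that almost all large rates are rigid in two broad families of systems.

- For regular rates, we construct the *Synchronized Release* policy. Its excess cost is $e^{-\Omega(D)}$ when any fixed positive fraction of the durations is declared. The order of the exponent is optimal even among preemptive schedules that know the future.
- For regular and locked rates, we determine the value of imperfect declarations. With an exponential overrun of mean $\eta\in[D^{-\sigma},1]$, for fixed $\sigma$, the optimal excess is $\Theta(\eta/D)$.
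- For regular rates and exactly known durations, we give an efficient controller with excess $e^{-\Omega(\ln^2D)}$. For rigid rates, we turn any efficient controller with excess $e^{-D^\sigma}$ into circuits for a worst-case lattice problem. A stronger lattice assumption excludes even $e^{-(\ln D)^{3+\sigma}}$. The main new step is that *every* near-optimal schedule reveals a nearly vanishing signed sum of durations.

Section II gives the model, Section III the lower bounds and Section IV the policy. Section V treats efficient controllers, and Section VI lists what remains open.

## II. The Model

There are $L$ classes of demands, with powers $0<p_1<\dots<p_L$. Class $i$ arrives as a Poisson process of rate $\lambda_i>0$. A demand that arrives at time $a$ must start in $[a,a+D]$, and it then runs without interruption for a time
$$S=X+\eta Y .$$
Here $\eta\in[0,1]$, $X$ is exponential with mean $1-\eta$, and $Y$ is exponential with mean 1. With probability $\alpha>0$ the demand declares $X$ on arrival. The overrun $\eta Y$ is never declared. All these variables are independent.

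For $\eta=0$ and $\eta=1$ the durations are unit exponentials. In the first case declarations are exact, and in the second they carry no information. In all cases $\mathbb E S=1$ and $\mathbb E S^2\le2$.

A policy may use past arrivals, declarations and completions, and independent randomness. The system starts empty. The *configuration* $n(t)\in\mathbb Z_+^L$ counts the active demands of each class.

We write $|\cdot|$ for the $\ell_1$ norm and assume throughout that $D$ is large. The positive constants $c,K$ may change from line to line, and never depend on $D$ or $\eta$.

### A. Cost Model

The cost $C$ is convex, grows at most polynomially, and satisfies $C(x)/x\to\infty$. A policy $\pi$ has average cost
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T C(p\cdot n(t))\,dt .$$
Our benchmark is the best time-sharing of configurations,
$$\Phi(x)=\inf\{\mathbb E\,C(p\cdot N):\ N\in\mathbb Z_+^L\text{ random},\ \mathbb EN=x\}.$$
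The *excess* of $\pi$ is $\Delta(\pi)=J(\pi)-\Phi(\lambda)$, and $\Delta^*=\inf_\pi\Delta(\pi)$.

The function $\Phi$ is finite and convex on the orthant. Let $\ell$ be an affine function that supports it at $\lambda$, and put
$$r(n)=C(p\cdot n)-\ell(n)\ge0,\qquad Z=\{n\in\mathbb Z_+^L:r(n)=0\}.$$
Since $C$ is superlinear, $Z$ is finite and there is $r_0>0$ with
$$r(n)\ge r_0(1+|n|)\qquad\text{for } n\notin Z. \tag{1}$$

Let $U(I)$ be the vector of total durations, by class, of the demands that arrive in an interval $I$. Let $W(t)$ be the total unfinished duration at time $t$ if every demand is delayed by exactly $D$. No schedule has more unfinished duration, and $\mathbb EW(t)\le|\lambda|(D+1)$. Thus, for every schedule and every interval $I$ with endpoints $s,t$,
$$\Big|\int_I n-U(I)\Big|\le W(s)+W(t). \tag{2}$$

**Lemma 1.** *We have $\lambda\in\operatorname{conv}Z$. Moreover, every policy satisfies*
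$$\Delta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T r(n(t))\,dt, \tag{3}$$
*and, for every time $t$ and event $F$,*
$$\mathbb E[r(n(t))\mathbf 1_F]\le D^K\Pr(F)^{1/2}. \tag{4}$$

*Proof.* Take random vectors $N_j$ of mean $\lambda$ with $\mathbb E\,r(N_j)\to0$. By (1), $\mathbb E[(1+|N_j|)\mathbf 1\{N_j\notin Z\}]\to0$, so $\lambda\in\operatorname{conv}Z$.

By (2), the time average of $\mathbb E\,n(t)$ tends to $\lambda$. Since $\ell$ is affine, (3) follows.

Finally, $|n(t)|$ is at most the number of demands with $a\le t<a+D+S$. This number is Poisson with mean at most $|\lambda|(D+1)$. Polynomial growth of $r$ and the Cauchy–Schwarz inequality give (4). ∎

We abbreviate $\int_I r(n(t))\,dt$ to $\int_I r$, and put $M=\max_{z\in Z}|z|$.

The value $\Phi(\lambda)$ can exceed the Jensen bound $C(p\cdot\lambda)$. This happens even for unit powers, if $C$ is strictly convex and the mean consumption is not an integer. The tightness claim in [1] therefore needs an integrality condition.

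### B. Regular, locked and rigid loads

For $z,z'\in Z$, draw an arc $z\to z'$ if
$$\sum_i(z_i-z_i')^+\le1 .$$
An arc is a change of configuration that needs at most one completion. By a *component* we mean a strongly connected component of this graph. We call $\lambda$

- *regular* if it lies in the interior of $\operatorname{conv}Z$;
- *locked* if it lies in the convex hull of no single component;
- *rigid* if it is regular and locked, and no two distinct points of $Z$ satisfy $z\le z'$ coordinatewise.

By Lemma 1, a non-regular $\lambda$ lies on the boundary of a polytope with integer vertices. Hence almost every $\lambda$ is regular. For regular $\lambda$ we have $\Phi=\ell$ near $\lambda$, so $\ell$ and $Z$ are unique.

*Example.* Take $p=(2,5)$, $\lambda=(8/3,1)$ and $C(x)=x^2$. Then
$$r(n)=(p\cdot n-10)(p\cdot n-11),\qquad Z=\{(0,2),(3,1),(5,0)\}.$$
The point $\lambda$ is the centroid of this triangle. Apart from loops, the only arcs are $(0,2)\to(3,1)\to(5,0)$. So $\lambda$ is rigid.

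**Proposition 1.** *Let $L\ge2$, and suppose that either*

*(a) $C$ is strictly convex, and the powers are integers with greatest common divisor 1, with $p_1\ge2$ and $p_L-p_{L-1}\ge2$; or*

*(b) $C(x)=x^2$, and some ratio $p_i/p_j$ is irrational.*

*Then almost every $\lambda$ whose coordinates are all sufficiently large is rigid.*

*Proof.* We may assume that $\lambda$ is regular and $\lambda_L\notin\mathbb Z$. It suffices to show that the values $p\cdot z$, $z\in Z$, differ by less than $\min(p_1,p_L-p_{L-1})$. In that case no two points of $Z$ are comparable, and no arc increases $z_L$. So $z_L$ is constant on each component, and $\lambda$ is locked.

We use the following rounding. Given a basis $y^1,\dots,y^L$ of $\mathbb R^L$ made of integer vectors, write $x=\sum t_hy^h$ and round each $t_h$ to an adjacent integer, at random and without bias. The resulting vector $N$ has mean $x$ and lies within a bounded distance of $x$. It is nonnegative when all coordinates of $x$ are large.

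(a) Choose the basis with $p\cdot y^L=1$ and $p\cdot y^h=0$ for $h<L$. For $x=\lambda$ we get $p\cdot N\in\{P_0,P_0+1\}$, where $P_0=\lfloor p\cdot\lambda\rfloor$. The line that agrees with $C$ at these two points lies strictly below $C$ at all other nonnegative integers. Composed with $x\mapsto p\cdot x$, it therefore supports $\Phi$ at $\lambda$. So $p\cdot z\in\{P_0,P_0+1\}$ on $Z$.

(b) Given $\varepsilon>0$, choose an integer vector $y$ with $0<p\cdot y\le\varepsilon$. The vectors $y$ and $e_i-\lfloor p_i/(p\cdot y)\rfloor y$, where the $e_i$ are the unit vectors, span $\mathbb R^L$. Their inner products with $p$ lie in $[0,\varepsilon]$. Rounding in a basis chosen among them gives $\Phi(x)\le(p\cdot x)^2+L^2\varepsilon^2$ when all coordinates of $x$ are large. For $z\in Z$ and $x=(z+\lambda)/2$ we also have
$$\Phi(x)\ge\ell(x)\ge\frac{(p\cdot z)^2+(p\cdot\lambda)^2}{2}=(p\cdot x)^2+\frac{(p\cdot z-p\cdot\lambda)^2}{4}.$$
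Hence $|p\cdot z-p\cdot\lambda|\le2L\varepsilon$. Take $\varepsilon$ small. ∎

## III. Universal Lower Bounds

### A. Bursts of arrivals

**Theorem 1.** *For all $\lambda$ and $\eta$, every policy has $\Delta(\pi)\ge e^{-KD}$. The same holds for preemptive schedules that know the future and finish each demand by $a+D+S$.*

*Proof.* Lemma 1 holds for these more general schedules, with the same proof. With probability at least $e^{-KD}$, at least $3(M+1)D$ demands with durations in $[1,2]$ arrive in $[t,t+D]$. All of them are executed within $I=[t,t+3D]$, so $\int_I(|n|-M)\ge3D$. By (1), $r(n)\ge r_0(|n|-M)^+$, and so $\int_Ir\ge3r_0D$ on this event. Now apply (3). ∎

### B. Unavoidable merges

Call starts and completions *events*. A *sojourn* is a maximal open interval without events on which $n(t)\in Z$. A *transition* is the closed interval, possibly a point, between two consecutive sojourns. Inside a transition, $n(t)\notin Z$ except at finitely many times.

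A transition from $z$ to $z'$ is a *merge* if $z\to z'$ is not an arc. Every merge contains at least two completions.

**Lemma 2.** *Let $\lambda$ be locked and $\varepsilon>0$. There is an integer $K_\varepsilon$ with the following property. For each open interval $I$ of length $K_\varepsilon D$, with probability at least $1-\varepsilon$, every schedule has a merge inside $I$ or satisfies $\int_Ir\ge1$.*

*Proof.* By separation, there is $g>0$ such that each component $\Gamma$ has a vector $v_\Gamma$ with $\|v_\Gamma\|_\infty\le1$ and $v_\Gamma\cdot(z-\lambda)\le-g$ on $\Gamma$. By (1),
$$v_\Gamma\cdot(n-\lambda)\le-g+Kr(n)\qquad\text{if }n\in\Gamma\text{ or }n\notin Z. \tag{5}$$

Cut $I$ into $|Z|$ blocks of equal length $T$. By (2), on each block $I'$ the quantity $|\int_{I'}(n-\lambda)|$ is bounded by a random variable that does not depend on the schedule and has mean at most $K(\sqrt T+D)$. If $K_\varepsilon$ is large, Markov's inequality shows that all these bounds are at most $gT/2$ with probability at least $1-\varepsilon$.

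Suppose that this holds and that there is no merge inside $I$. The sojourns that meet $I$ then follow a directed walk, which changes component at most $|Z|-1$ times. So all sojourns that meet some block $I'$ belong to one component $\Gamma$. Integrating (5) over this block gives
$$-gT/2\le-gT+K\int_{I'}r .$$
Hence $\int_{I'}r\ge gT/(2K)\ge1$. ∎

**Theorem 2.** *If $\lambda$ is locked, every policy has $\Delta(\pi)\ge c\eta/D$.*

*Proof.* Let $\eta>0$. Even given all the values $X$, each active demand completes with intensity at most $1/\eta$. Almost surely, no two completions coincide.

Just before the second completion of a merge, the configuration is outside $Z$. So the expected number of merges inside an interval $I$ is at most
$$\frac1\eta\,\mathbb E\int_I|n|\,\mathbf 1\{n\notin Z\}\le\frac1{r_0\eta}\,\mathbb E\int_Ir .$$
Lemma 2 with $\varepsilon=1/2$ now gives
$$\frac12\le\Big(1+\frac1{r_0\eta}\Big)\,\mathbb E\int_Ir$$
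for every interval of length $K_{1/2}D$. Apply (3). ∎

## IV. An Order-Optimal Policy: Synchronized Release

The policy holds each configuration of $Z$ for a long phase. It chooses the last demands of the phase so that they all end almost together. We first construct the sets from which these demands are chosen.

### A. Kits

A list of numbers is a *$(\delta,k)$-kit with base $b\in[0,k]$* if every point of $[b,b+1/2]$ lies within $\delta$ of the sum of at most $k$ distinct members.

We use Lueker's theorem [7] in the following form. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, every point of $[-1/2,1/2]$ is within $e^{-cn}$ of a subset sum of $n$ independent uniform variables on $[-1,1]$.

Part (ii) below adapts the bucket-and-pair method of [8], [13], [14].

**Lemma 3.** *Let $\nu$ be large, and take $\nu$ independent exponential variables with a common mean $\mu\in[1/2,1]$.*

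*(i) With probability at least $1-e^{-c\nu}$, they form an $(e^{-c\nu},\nu)$-kit.*

*(ii) For each integer $1\le h\le(\ln\nu)/5$, with probability at least $1-e^{-c\nu^{1/4}}$, they form a $(\nu^{-h/4},2^h)$-kit whose base and subsets are found by a randomized procedure in $\operatorname{poly}(\nu)$ operations.*

*Proof.* Discard the values above 1, and keep a value $x\le1$ with probability $e^{-(1-x)/\mu}$. The kept values are independent and uniform on $[0,1]$. Each variable is kept with probability at least $2e^{-2}$, so at least $\nu/4$ are kept except with probability $e^{-c\nu}$.

We also use *triangular thinning*. If $s$ has density $1-|s|$ on $[-1,1]$, keep it with probability $1/(2-2|s|)$ when $|s|\le1/2$, and discard it otherwise. It is kept with probability $1/2$, and is then uniform on $[-1/2,1/2]$.

(i) Pair the uniform values as $(x,x')$, and thin the differences $x-x'$. Except with probability $e^{-c\nu}$, at least $\nu/20$ pairs survive, and the sum $s_0$ of their second members exceeds $1/4$. By Lueker's theorem, scaled by $1/2$, the subset sums of the surviving differences are $e^{-c\nu}$-dense in $[-1/4,1/4]$, again except with probability $e^{-c\nu}$. Adding $s_0$ to such a subset sum gives a sum with one member from each pair. Take $b=s_0-1/4$.

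(ii) Let $G$ be the least even integer that is at least $\nu^{1/4}$. An *item of level $j$* is a set of $2^j$ variables. We construct disjoint items of level $j$ whose sums are independent and uniform on a deterministic interval $[o_j,o_j+G^{-j}]$, with $o_j\ge0$. The uniform values above are the items of level 0, and $o_0=0$.

At each level, store the first half of the items. Sort the others into $G$ equal bins according to their sums. Pair items of bin $u$ with items of bin $G+1-u$, using only their bin labels and indices.

Given the labels, the sums of the pairs are independent. Each is triangular, with center $2o_j+G^{-j}$ and half-width $G^{-j-1}$. Triangular thinning yields the items of level $j+1$.

If a level has at least $\sqrt\nu$ items, Chernoff bounds give the following two facts, except with probability $e^{-c\nu^{1/4}}$.

- Every bin receives at least $0.9$ of its expected count, and the next level has at least one tenth as many items as this one.
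- Each of $4G$ equal cells of the interval contains the sum of a stored item.

Since $\nu/(4\cdot10^h)\ge\sqrt\nu$, both facts hold at all levels $j<h$ with the stated probability.

Put $b=1/2+\sum_{j<h}o_j$. Write a target in $[b,b+1/2]$ as $\sum_{j<h}o_j+x_0$, so that $x_0\in[1/2,1]$. Given $x_j\in[G^{-j}/2,G^{-j}]$, choose a stored item of level $j$ with sum $o_j+y$ such that
$$x_{j+1}:=x_j-y\in[G^{-j-1}/2,\;G^{-j-1}].$$
The admissible values of $y$ form a subinterval of $[0,G^{-j}]$ that is two cells long, so such an item exists.

The chosen items contain $2^h-1$ variables in all, and their total misses the target by $x_h\le G^{-h}$. Each variable is at most 1, so $b\le2^h$. ∎

### B. The policy

Let $\lambda$ be regular. Then $\lambda$ is a convex combination of all points of $Z$ with positive weights, and $Z$ affinely spans $\mathbb R^L$. So there are affine functions $\theta_z$, $z\in Z$, with
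$$\sum_z\theta_z(x)=1,\qquad\sum_z\theta_z(x)\,z=x,\qquad\theta_z(\lambda)>0 .$$
Fix $0<\beta\le\min_i\lambda_i/5$ such that all $\theta_z(x)$ are positive when $\|x-\lambda\|_\infty\le2\beta$. Put
$$H=\lfloor D/3\rfloor,\qquad\Lambda=\sum_{z\in Z}|z|,\qquad\nu=\lfloor\gamma H\rfloor,$$
where $\gamma>0$ is a sufficiently small constant. Frame $j$ is the interval $[jH,(j+1)H)$. Only the demands that are waiting at its beginning are *eligible* in it. Let $Q_i$ be the number of eligible demands of class $i$.

For $\eta\le1/2$, the *Synchronized Release (SR)* policy operates as follows in frame $j$.

*Phases.* Put $w_i=Q_i-\beta H$. Divide the frame into phases of lengths $H\theta_z(w/H)$, one for each $z\in Z$. Phase $z$ has $z_i$ *lanes* of class $i$. A lane runs demands of its class back to back, from the beginning of its phase. The nominal lengths of all class-$i$ lanes add up to $w_i$.

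*Reserve.* The last $\lfloor\beta H/10\rfloor$ class-$i$ arrivals of frame $j-1$ form the reserve of that class. Its first $\Lambda\nu$ declared values are divided into $\Lambda$ lists of size $\nu$, to serve as kits. Its later members with a declared $X\in[1/8,1/4]$ are *spacers*. Each lane receives one kit and $8\nu$ spacers of its class. The eligible demands outside the reserve form the *bulk list* of the class, in order of arrival.

*Lanes.* Consider a lane whose phase ends at time $\tau$ and whose kit has base $b$. Whenever it is free at a time $t<\tau$, put $R=\tau-t-b$ and proceed as follows.

1. If $R>\nu$, start the next bulk demand, or stop if there is none.
2. If $1/2<R\le\nu$, start a spacer.
3. If $0\le R\le1/2$, run a subset of the kit whose declared sum is within $\delta$ of $\tau-t$, and then stop.
4. If $R<0$, stop.

A lane starts nothing after $\tau$. Each spacer lowers $R$ by at least $1/8$, so $8\nu$ spacers suffice. If $\|w/H-\lambda\|_\infty>2\beta$, or if some kit or spacer is missing, no phases are run in the frame.

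*Flush.* At the end of the frame, start all waiting demands that arrived before frame $j-1$. Then start the oldest eligible demands until at most $2\beta H$ eligible demands of each class remain. In this way every demand starts within $3H\le D$ of its arrival.

For $\eta>1/2$ the policy is simpler. It ignores declarations and needs no kits or spacers. The reserve is left unused, and each lane starts bulk demands until time $\tau$.

### C. Performance

**Lemma 4.** *Let $\lambda$ be regular. Suppose that $\eta\le1/2$, and that $\nu$ declared values form a $(\delta,k)$-kit, with $1\le k\le\nu$, except with probability $\varphi$. Then*
$$\Delta(\mathrm{SR})\le K\,\frac{\delta+k\eta}{D}+D^K\big(\varphi+e^{-cD}\big)^{1/2}. \tag{6}$$
*If instead $\eta>1/2$, then $\Delta(\mathrm{SR})\le K/D$.*

*Proof.* Call a frame *typical* if its arrivals satisfy the following conditions in each class $i$.

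- Their number is within $\beta H$ of $\lambda_iH$.
- Every run of consecutive arrivals has total duration within $\nu/4$ of its cardinality. In particular, every duration is at most $\nu/2$.
- If $\eta\le1/2$, the reserve supplies all the kits and spacers.

For small $\gamma$, Chernoff bounds and a union bound over runs show that a frame is atypical with probability at most $K\varphi+e^{-cD}$. For $\eta>1/2$ we set $\varphi=0$.

*Step 1: Supply of demands.* Suppose that frames $j-2$ and $j-1$ are typical. We show that in frame $j$ the phases are run, no bulk list is exhausted, and nothing is flushed.

At most $2\beta H$ demands of each class are carried over. Hence $\|w/H-\lambda\|_\infty\le2\beta$, and the phases are run. For small $\gamma$, each is longer than $2\nu$.

A bulk list consists of a run from frame $j-2$, a subset of that frame's reserve, and a run from frame $j-1$. So the total duration of any initial segment differs from its cardinality by at most
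$$\beta H/10+3\nu/4\le\beta H/5 .$$

While the list lasts, the bulk demands started by a lane have total duration within $2\nu$ of the length of its phase. The class-$i$ lanes therefore ask for at most $w_i+2\Lambda\nu$. The whole list has duration at least $Q_i-0.3\beta H=w_i+0.7\beta H$, so it is not exhausted.

The number of bulk demands started is then at least
$$w_i-2\Lambda\nu-\beta H/5\ \ge\ Q_i-2\beta H\ \ge\ 2\beta H .$$
Thus at most $2\beta H$ eligible demands remain, and all carried-over demands have started. Nothing is flushed.

*Step 2: Accuracy of a lane.* The *mismatch* of a lane is the distance between $\tau$ and the completion time of its last demand. If $\eta>1/2$, the demand running at time $\tau$ has mean residual duration at most 1, because both of its stages are memoryless.

Let $\eta\le1/2$. In the situation of Step 1, the bulk stage ends with $R>\nu/2>1/2$. We bound the expected mismatch given the history up to the end of such a bulk stage. We do not condition on typicality, so the overruns still to come are independent of that history.

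If the lane reaches rule 3, its expected mismatch is at most $\delta+k\eta$.

Otherwise some spacer takes $R$ below zero, which is impossible if $\eta=0$. For a spacer started at $R=x>1/2$, this requires $\eta Y>x-1/4$, and the mismatch is then at most $k+\eta Y$. The successive values of $x$ are at least $1/8$ apart, and each is independent of the overrun of the spacer it starts. So this case contributes at most
$$\sum_{s\ge0}\mathbb E\big[(k+\eta Y)\,\mathbf 1\{\eta Y>1/4+s/8\}\big]\le Kk\eta .$$

*Step 3: Cost.* Call frame $j$ *clean* if frames $j-3,\dots,j$ are typical and no demand with $S>H$ has $[a,a+D+S]$ meeting frame $j$. This fails with probability at most $K\varphi+e^{-cD}$.

By Step 1, only lanes of frames $j-1$ and $j$ are active in a clean frame. So $|n(t)|\le2\Lambda$, and $r(n(t))$ is bounded. Moreover, $n(t)$ equals the configuration of the current phase unless $t$ lies between the nominal and the actual end of some lane.

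Hence the integral of $r$ over a clean frame is at most $K$ times the sum of $2\Lambda$ mismatches. Step 2 bounds its expectation. Inequality (4) covers the frames that are not clean, and (3) completes the proof. ∎

**Theorem 3.** *Let $\lambda$ be regular and fix $\alpha>0$.*

*(a) For every $\eta\in[0,1]$, $\Delta^*\le K\eta+e^{-cD}$. For $\eta=0$,*
$$\Delta^*=e^{-\Theta(D)}.$$

*(b) Fix $\sigma>0$. For $D^{-\sigma}\le\eta\le1$, $\Delta^*\le K\eta/D$. If $\lambda$ is also locked, then uniformly in this range*
$$\Delta^*=\Theta(\eta/D).$$

*Proof.* For $\eta>1/2$, both upper bounds follow from the last statement of Lemma 4. Let $\eta\le1/2$.

For (a), insert Lemma 3(i) in (6). For (b), insert Lemma 3(ii) with $h=\lceil4\sigma\rceil+1$. Then $k$ is constant and $\delta\le D^{-\sigma}\le\eta$, while the last term of (6) is smaller than every power of $1/D$.

The lower bounds are Theorems 1 and 2. ∎

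## V. Computationally Efficient Policies

The policy of Theorem 3(a) searches through exponentially many subsets. We now ask whether this can be avoided. In this section $\eta=0$ and $\alpha=1$, so every duration is known on arrival, and $D$ is an integer.

A family of policies $(\pi_D)$ is *efficient* if, for some polynomial $B=B(D)$, it is implemented by $B$ bits of memory and a randomized Boolean circuit of size $B$, as follows.

- The circuit runs at each arrival and at each integer time.
- It reads the memory. At an arrival it also reads the class, and up to $B$ bits of the duration and of the fractional part of the time.
- It rewrites the memory, and may assign or revise start times of waiting demands. It names a demand by its position counted back from the latest arrival, and gives a time as a binary offset from the last integer.
- Infeasible instructions are ignored. A demand still waiting at time $a+D$ starts then.

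We place no limit on the time that the controller takes to reach its long-run performance.

### A. An achievable rate

**Theorem 4.** *If $\lambda$ is regular, some efficient family has $\Delta(\pi_D)\le e^{-c\ln^2D}$.*

*Proof.* Use SR with Lemma 3(ii) and $h=\lfloor(\ln\nu)/5\rfloor$. In exact arithmetic, (6) gives the bound. Since the durations are known, the schedule of a frame can be computed at its beginning in $\operatorname{poly}(D)$ operations.

It remains to bound the word length. Except with probability $e^{-cD}$, a frame involves at most $KD$ demands, all shorter than $D$. If this fails, the controller starts all waiting demands, and the remaining arrivals of the frame, at once.

Tests that involve no durations can be tabulated. Every other test is of one of two kinds. It compares a fresh uniform variable with a computed probability, or it compares a nonempty sum of durations with one of $\operatorname{poly}(D)$ constants. There are at most $2^{KD}$ such sums, and each has density at most 1.

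Computing with $D^2$ binary digits therefore changes no decision in a frame, except with probability $e^{-cD}$, and moves start times by at most $e^{-D}$. Count the exceptional frames as atypical in Lemma 4. By (4), these frames and the shifts add at most $e^{-cD}$ to the excess. ∎

### B. A lattice barrier

We use the following form of Ajtai's short integer solution problem [15].

**SIS$(d,m)$.** Let $q$ be the least prime that is at least $m^3$. Given a uniformly random matrix $A\in\{0,\dots,q-1\}^{d\times m}$, find a nonzero $x\in\{-1,0,1\}^m$ such that every entry of $Ax$ is within $m+1$ of a multiple of $q$.

**Theorem 5.** *Let $\lambda$ be rigid. There are constants $K_1,K_2$ such that the following holds for every efficient family. Let $m$ be large, put $D=\lfloor m/K_1\rfloor$, and suppose that*
$$K_2D^2\,\Delta(\pi_D)\le q^{-d}. \tag{7}$$
*Then a randomized circuit of size $\operatorname{poly}(m)$ solves SIS$(d,m)$ with probability at least $1/2$.*

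Steps 1–3 of the proof extract a small signed sum from the schedule. Steps 4–5 encode vectors as scalars, in the spirit of [10] and the earlier reductions cited there.

*Proof.* Write $\Delta=\Delta(\pi_D)$. Take $K_\varepsilon$ from Lemma 2 with $\varepsilon=1/(10M)$, and put
$$T=(1+MK_\varepsilon)D,\qquad\delta=20T\Delta/r_0 .$$
Choose $K_1$ so that $m\ge4|\lambda|T$. Choose $K_2$ so that (7) implies $r_0\delta<1$ and $10m\delta\le q^{-d}$.

*Step 1: A cheap window.* By (3), there is an integer $t$ with $\mathbb E\int_t^{t+T}r\le2T\Delta$. With probability at least $0.9$, this integral is at most $r_0\delta<1$. The configuration then spends time at most $\delta$ outside $Z$ during $[t,t+T]$.

Apply Lemma 2 to the $M$ consecutive intervals of length $K_\varepsilon D$ in $(t+D,t+T)$. We conclude that, with probability at least $0.8$, this window contains at least $M$ merges, and every transition inside it has length at most $\delta$. Call this event $F$.

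Fix a history up to time $t$ given which $F$ has probability at least $0.8$. The start times of later arrivals depend on that history only through the memory at time $t$. We build these $B$ bits into our circuit.

*Step 2: The schedule contains a cycle.* Suppose that $F$ holds. Let $V$ be the set of transitions from the first merge in the window to the last. Form a multigraph on $V$ with one edge for each demand that both starts and completes in a transition of $V$. The edge joins these two transitions, and loops are allowed.

Every transition contains a completion. Otherwise it would contain only starts, and would lead from some $z\in Z$ to some $z'\ge z$ in $Z$ with $z'\ne z$, contrary to rigidity. Every merge contains two completions. So the transitions of $V$ contain at least $|V|+M$ completions.

At most $M$ demands are active in the sojourn that precedes $V$. All the other completed demands start in a transition of $V$. Hence the multigraph has at least $|V|$ edges, and so it contains a cycle. The demands on this cycle start after $t+D$, and therefore arrived after $t$.

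*Step 3: A cycle gives a small signed sum.* Consider the demands that arrive after $t$ and start by $t+T$. Suppose that there are at most $m$ of them. Compute their start and completion times to within $\delta$. Link two of these times if their computed values differ by at most $3\delta$, and call the connected classes *groups*.

On $F$, times in the same transition of $V$ fall in the same group. Identifying vertices of a cycle leaves at least as many edges as vertices. So the multigraph whose vertices are the groups and whose edges are these demands also contains a cycle. Find a simple one.

Traverse this cycle. Put $x_j=1$ if demand $j$ is crossed from start to completion, $x_j=-1$ if it is crossed in the other direction, and $x_j=0$ otherwise. Then $\sum_jx_jS_j$ is a sum of differences of two times in a common group, one difference for each group visited. Linked times truly differ by at most $5\delta$, and there are at most $2m$ times. Thus $x\ne0$ and
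$$\Big|\sum_jx_jS_j\Big|\le10m\delta\le q^{-d}. \tag{8}$$

*Step 4: Encoding the matrix.* Given $A$, draw independent uniform variables $\omega_j\in[0,1)$ and put
$$u_j=\sum_{h=1}^dA_{hj}\,q^{-h}+q^{-d}\omega_j .$$
The $u_j$ are independent and uniform on $[0,1)$. Accept column $j$ with probability $e^{-u_j}$. For an accepted column put $S_j=u_j+\kappa_j$, where the $\kappa_j$ are independent and $\Pr(\kappa_j=s)=(1-e^{-1})e^{-s}$ for $s=0,1,\dots$. The resulting $S_j$ are independent unit exponentials.

Simulate the controller on $(t,t+T]$ from the stored memory, with fresh Poisson arrivals that carry these durations. With probability $1-o(1)$, there are at most $m/2$ arrivals and at least $m/2$ accepted columns. Up to this error, the simulation has the law of the true system given the fixed history. Steps 1–3 therefore produce a vector $x$ satisfying (8) with probability at least $0.8-o(1)$. Set $x_j=0$ on unused columns.

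By Theorem 1, $\delta\ge e^{-KD}$. So $\operatorname{poly}(D)$ digits suffice for all sampling and arithmetic, at a further loss of $o(1)$ in probability.

*Step 5: Decoding.* The $\kappa_j$ are integers, so (8) shows that $\sum_jx_ju_j$ is within $q^{-d}$ of an integer. For $1\le h\le d$, the number $q^h\sum_jx_ju_j$ is then within 1 of a multiple of $q$.

On the other hand, $q^hu_j$ is congruent modulo $q$ to $A_{hj}$ plus a number in $[0,1)$. Hence $(Ax)_h$ is within $m+1$ of a multiple of $q$, as required. ∎

To pass to worst-case lattices, we use a theorem of Gentry, Peikert and Vaikuntanathan [16], which refines [15] and [17]. Let $m'$ and $\beta'$ be polynomially bounded in $d$, and let $q\ge\beta'\cdot\omega(\sqrt{d\ln d})$ be prime. Suppose that an oracle, given a uniform $A'\in\mathbb Z_q^{d\times m'}$, finds with non-negligible probability a nonzero integer vector $y$ with $A'y\equiv0\pmod q$ and $\|y\|_2\le\beta'$. Then a randomized polynomial-time algorithm with this oracle approximates the shortest independent vectors problem (SIVP) on every $d$-dimensional lattice within a factor $\beta'\cdot\tilde O(\sqrt d)$.

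**Theorem 6.** *Let $\lambda$ be rigid, let $(\pi_D)$ be efficient, and let $\sigma>0$.*

*(a) If $\Delta(\pi_D)\le e^{-D^\sigma}$ for all large $D$, then randomized polynomial-size circuits approximate SIVP within a polynomial factor on all lattices.*

*(b) If $\Delta(\pi_D)\le e^{-(\ln D)^{3+\sigma}}$ for all large $D$, then randomized circuits of size $\operatorname{poly}(m)$ solve SIS$(d,m)$ with probability at least $1/2$, for $d=\lceil(\ln m)^{2+\sigma/2}\rceil$ and all large $m$.*

*Proof.* Since $q\le2m^3$, condition (7) holds as soon as $\ln(1/\Delta(\pi_D))\ge Kd\ln m$. This proves (b).

For (a), we may assume $\sigma\le1$. Take $m=d^{\lceil2/\sigma\rceil}$. Then $D^\sigma\ge cd^2$, so (7) holds for large $d$.

Let $A'=[A_1\mid A_2]$ be uniform in $\mathbb Z_q^{d\times(m+d)}$. With probability at least $1/2$ the square block $A_2$ is invertible, and then $A=A_2^{-1}A_1$ is uniform. With probability at least $1/2$, Theorem 5 gives $x\ne0$ and an integer vector $e$ with $Ax\equiv e\pmod q$ and $\|e\|_\infty\le m+1$.

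The vector $y=(x,-e)$ satisfies $A'y\equiv0\pmod q$ and $\|y\|_2\le3m^{3/2}$. Since $q\ge m^3$, the cited theorem applies. ∎

The conclusion of (a) contradicts a standard non-uniform assumption of lattice cryptography. In (b) we have $m=\exp(O(d^{1/2-\sigma'}))$ for some $\sigma'>0$. This is the subexponential range considered in [10], which known lattice reduction algorithms do not reach.

## VI. Discussion

For rigid loads, the benefit of a long deadline is limited in turn by information, by computation and by the randomness of arrivals. Uncertainty of size $\eta$ in individual durations costs order $\eta/D$, for $\eta$ at least inverse polynomial in $D$. With exact durations, efficient control reaches a quasi-polynomially small excess. Under the stronger lattice assumption, it cannot do substantially better. Unrestricted control reaches $e^{-\Theta(D)}$, where bursts of arrivals take over. All of this occurs in the system with powers 2 and 5, rates $8/3$ and 1, and quadratic cost.

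Several questions remain open.

- The exponents $\ln^2D$ and $(\ln D)^{3+\sigma}$ do not match. The same gap appears for number partitioning in [10]. By Lemma 4, a better construction of kits would give a better policy.
- If two points of $Z$ are comparable, a demand can sometimes be started at a freely chosen time at no cost. Step 2 of the proof of Theorem 5 then fails, and we have not classified which of these systems are easy.
- Our rates assume finitely many power levels and an allowed delay of $D$ for every demand. They do not cover continuously distributed powers. Nor do they cover the exponential deadlines of [1], under which a fraction of order $1/D$ of the demands can wait only a bounded time.
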